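# On the Limits of Optimality Conditions for the Simple Bayesian Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simple Bayesian classifier is known to learn conjunctions and disjunctions, to fail on all concepts that are not linearly separable, and to fail on some that are. Whether its success can be predicted from the smaller concepts that a concept contains does not appear to have been asked. This article shows that the classical conditions are essentially the best of this kind. Every linearly separable concept is a restriction of one that the classifier learns exactly. For concepts of $n$ uniform Boolean attributes, $\Theta(n\log n)$ attributes are sufficient for this, and in the worst case necessary. In the other direction, conjunctions and disjunctions are the only concepts with eight or more relevant attributes whose restrictions are all learned, and eight cannot be lowered. The main construction also shows that deciding the classifier's optimality is PP-hard, even for a concept given as a single linear inequality under the uniform distribution. Unless P = PP, the efficiently verifiable characterization sought by Domingos and Pazzani therefore does not exist.

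**Keywords:** Simple Bayesian classifier, zero-one loss, threshold functions, restrictions, counting complexity

## 1. Introduction

A concept assigns a class, $+$ or $-$, to each example $E=(v_1,\dots,v_a)$, where $v_j$ is the value of attribute $A_j$. The simple (or naive) Bayesian classifier predicts the class with the larger of the two discriminants

$$f_\pm(E)=P(\pm)\prod_{j=1}^a P(A_j=v_j\mid\pm).\tag{1}$$

Domingos and Pazzani (1997) showed that this prediction can be correct on every example even when the attributes are far from independent given the class. They gave a necessary condition for this, that the concept be linearly separable. They also gave a sufficient one for the uniform distribution, that it be a conjunction or a disjunction. They closed by asking for necessary and sufficient conditions that can be verified efficiently.

Their two conditions have something in common: each continues to hold when some attributes are fixed. Conditions of this type are convenient, because a violation can be exhibited in part of the example space. If fixing all but two attributes leaves an exclusive OR, the classifier must fail, whatever the rest of the concept looks like. It is natural to ask what other patterns of this kind there are. Does any linearly separable concept defeat the classifier wherever it occurs? Conversely, which concepts contain nothing that defeats it?

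This article answers both questions. No linearly separable concept is an obstruction, and the number of added attributes needed to repair one is only logarithmic in the size of its weights. On the other hand, with finitely many exceptions, every concept other than a conjunction or disjunction contains one on which the classifier fails. Because the repair is so economical, it can also be used to encode counting problems, and this gives a negative answer to the question of efficient verification.

Section 2 reviews earlier work, and Section 3 gives an example. Section 4 develops the main construction. Section 5 determines the best necessary and sufficient conditions that are preserved when attributes are fixed. Section 6 establishes the complexity of verifying optimality. The article ends with some open questions.

## 2. Optimality conditions in earlier work

That the Bayesian classifier is linear in Boolean domains is classical (Duda & Hart, 1973). Kohavi (1995) observed that it fails on the linearly separable concept 3-of-7. Domingos and Pazzani (1997) analyzed such $m$-of-$n$ concepts, and proposed correcting the errors by adding a constant to one discriminant. Zhang, Ling, and Zhao (2000) stated necessary and sufficient conditions for learning linearly separable functions under the uniform distribution, and showed that the sampling distribution matters greatly. Theorem 4 below limits how easy to check any fully general condition can be.

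A separate line of work concerns what can be represented when the probabilities in Equation 1 are chosen freely. Ling and Zhang (2002) bounded the representational power of Bayesian networks in terms of the parity functions that a concept contains. This is the closest precedent for our question. Jaeger (2003) showed that the simple classifier can represent every linearly separable concept. In our setting the probabilities are dictated by the concept, so they cannot be adjusted directly.

For a balanced monotone concept under the uniform distribution, the weight that the classifier gives an attribute is the inverse hyperbolic tangent of its Chow parameter, known in voting theory as its Banzhaf power. Houy and Zwicker (2014) related voting weights to these powers geometrically. Weinberger and Shayevitz (2018) studied, among others, threshold functions whose Chow parameters are themselves valid weights. Lindner and Machover (2004) proved cases of Penrose's limit theorem, according to which power becomes proportional to weight when many light voters are present. This suggests one way of repairing a concept, but the number of attributes it adds grows polynomially with the weights, and can therefore be exponential in the size of the concept's description.

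Banzhaf powers are #P-hard to compute (Prasad & Kelly, 1990) and PP-complete to compare (Faliszewski & Hemaspaandra, 2009). These facts do not imply that optimality is hard to decide, since the classifier might fail on all the hard instances for obvious reasons. What is needed is a concept with large, arbitrary weights on which the classifier is correct everywhere, or nearly so. To our knowledge, no construction of such concepts has been given.

## 3. An example of failure repaired by added attributes

Suppose there are $a$ Boolean attributes and all examples are equally likely. Let $n_+$ and $n_-$ be the numbers of positive and negative examples, and let $p_j$ be the number of positive examples that agree with $E$ on $A_j$. Equation 1 gives

$$\frac{f_+(E)}{f_-(E)}=\left(\frac{n_-}{n_+}\right)^{a-1}\prod_{j=1}^a\frac{p_j}{2^{a-1}-p_j}.\tag{2}$$

Consider the concept $2A_1+A_2+A_3+A_4\ge3$. For the positive example $(0,1,1,1)$ the ratio is $\frac17(\frac53)^3=\frac{125}{189}$, and for the negative example $(1,0,0,0)$ it is $\frac{189}{125}$. Both are misclassified, and no added constant can correct both.

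Now consider $2A_1+A_2+\dots+A_6\ge4$. If $j$ of the last five attributes are true, the ratio is $(\frac{13}{3})^{2A_1-1}(\frac53)^{2j-5}$. Since $\frac53<\frac{13}3<(\frac53)^3$, every example is classified correctly. Yet setting $A_5=1$ and $A_6=0$ recovers the first concept. The classifier can thus be optimal for a concept while failing on a part of it taken alone. We next show how to arrange this in general.

## 4. The comparator construction

Throughout, attributes have finitely many values, each of positive probability, and are mutually independent. They will not, in general, be independent given the class. A domain is *uniform Boolean* if every attribute is a fair coin. The classifier is given exact probabilities. We write $\mathbb E$ for expectation, $\log$ for the base-2 logarithm, and $\lambda(p)=\ln(p/(1-p))$. A *half-integer* is an odd multiple of $\frac12$.

**DEFINITION 1** *A concept is* learnable *iff on every example the discriminant of the correct class is strictly the larger one.*¹

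**DEFINITION 2** *A* restriction *of a concept is obtained by fixing zero or more attributes, the others keeping their distributions. A condition on concepts is* hereditary *iff it passes from each concept to all its restrictions.*

We first record the classical necessary condition in a form that allows for zero counts.

**LEMMA 1** *Every learnable concept is linearly separable. For a nonconstant concept in a uniform Boolean domain, a separating function is obtained from $\ln(f_+/f_-)$ by replacing zero probabilities with $\delta=2^{-a(a+1)-1}$. Its weights have magnitude at most $6a^2$.*

**Proof:** The discriminant of the correct class has no zero factor, because the example itself contributes to each factor. Replacing zeros with a small enough $\delta$ therefore preserves every decision, and taking logarithms gives a linear rule. In a uniform Boolean domain each nonzero factor is at least $2^{-a}$, so the stated $\delta$ suffices. Each weight then has magnitude at most $2\ln(1/\delta)\le6a^2$. ∎

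The construction starts from *base attributes* $A_1,\dots,A_n$ and a score $T=t_0+\sum_i t_i(A_i)$ whose values are half-integers. Let $Q\ge1$ be a power of two, and let $t^*=Q(\lfloor t/Q\rfloor+\frac12)$ denote rounding to the nearest odd multiple of $Q/2$. Define the additive part of the rounded score by

$$\hat T=\mathbb E T^*+\sum_{i=1}^n\big(\mathbb E[T^*\mid A_i]-\mathbb E T^*\big).$$

When $Q=1$, which is the only case needed before Section 6, we have $\hat T=T^*=T$.

Suppose that $B$ is a multiple of $Q$, that $L=2^k$, and that

$$|T|\le B-Q,\qquad B^2L^{-2/3}\le\varepsilon\le\tfrac1{100},\qquad|\mathbb E T^*|\le\varepsilon.\tag{3}$$

In particular $L\ge1000B^3$. Add $2k$ fair *comparator bits* $x_j,y_j\in\{0,1\}$, for $0\le j<k$, so that $a=n+2k$. Put

$$X=\sum_j2^jx_j,\qquad Y=\sum_j2^jy_j,\qquad D=X-Y,\qquad d_j=x_j-y_j.$$

**DEFINITION 3** *The* comparator concept *is true iff $S>0$, where*

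$$S=Q\sum_{j=0}^{k-1}\Big(2^j+\frac{8^j}{3L^2}\Big)d_j+T.$$

The distribution of $D$ is almost flat near zero, so the classifier sees the base attributes in their correct proportions. The difficulty is that the comparator bits must also receive correct weights, and the classifier distorts them. As we will see, it effectively uses the score

$$S'=QL\sum_{j=0}^{k-1}\operatorname{artanh}(2^j/L)\,d_j+T.$$

For the leading bits the distortion is far larger than $T$. It is harmless for an arithmetic reason. Whenever it could affect a decision, the comparator's contribution is nearly a multiple of $\frac17$, or very close to an integer, and so stays away from the half-integers.

**LEMMA 2** *On every example, $S$ and $S'$ have the same sign, and $|S'|\ge\frac1{14}-4\varepsilon$.*

**Proof:** If $D=0$, both scores equal $T$. Exchanging $X$ with $Y$ and replacing the value $T$ by $-T$ negates both scores, so assume $D>0$. Let $h$ be the largest index with $d_h\neq0$. Then $d_h=1$. Write $S=Q(D+R)+T$ and $S'=S+QR'$, where

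$$R=\frac1{3L^2}\sum_j8^jd_j,\qquad R'=\sum_{r=5,7,\dots}\frac1{rL^{r-1}}\sum_j2^{jr}d_j.$$

For $r\ge3$ we have $0<\sum_j2^{jr}d_j\le2^{hr}/(1-2^{-r})$. Since $2^h/L\le\frac12$, it follows that

$$0<R\le\frac{8^h}{2L^2},\qquad0<R'\le\frac{32}{31}\cdot\frac15\cdot\frac43\cdot\frac{32^h}{L^4}\le\frac27\cdot\frac{32^h}{L^4}.\tag{4}$$

Let $e_j=1+d_j\in\{0,1,2\}$. Summing geometric series gives

$$D=1+\sum_{j<h}2^je_j,\qquad3L^2R=\frac{6\cdot8^h+1}7+\sum_{j<h}8^je_j.$$

The last sum is at most $(D-1)^3$. Thus, with $\rho=\frac27Q8^h/L^2$,

$$\rho\le QR\le\rho+QD^3/L^2,\qquad0<QR'\le\rho\,4^h/L^2.$$

If $QD\ge B$ or $\rho\ge B$, then $S'\ge S\ge B-|T|\ge1$, and we are done.

Otherwise $QD^3/L^2\le B^3/L^2\le\varepsilon$. Also $4^h/L^2\le(3.5B/L)^{2/3}\le3BL^{-2/3}$, so $QR'\le3\varepsilon$. Therefore

$$\sigma\le S\le S'\le\sigma+4\varepsilon,\qquad\text{where }\sigma=QD+T+\rho.\tag{5}$$

Now $QD+T$ is a half-integer, and $\rho=2^i/7$ for some integer $i$. If $i\ge0$, then $14\sigma$ is an odd integer. If $i<0$, then $|\sigma|\ge\frac12-\frac1{14}$. In both cases $|\sigma|\ge\frac1{14}>4\varepsilon$. ∎

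**LEMMA 3** *For the comparator concept, on every example,*

$$\left|\frac{QL}4\ln\frac{f_+}{f_-}-(S'+\hat T-T)\right|\le14a\varepsilon.$$

**Proof:** Let $M=QL$. We first compare the concept with the simpler one $QD+T>0$.

Where the two differ, $Q|D|<B$, because $R$ has the sign of $D$. Also $Q|R|\ge\frac12$, because $QD+T$ is a half-integer. By Equation 4, the highest position $h$ at which $X$ and $Y$ differ then satisfies $8^h\ge L^2/Q$. Let $\ell$ be the least power of two with $\ell^3\ge L^2/Q$. Some multiple of $\ell$ must lie in $(\min(X,Y),\max(X,Y)]$. There are fewer than $L/\ell$ such multiples, and each is straddled by at most $2s$ ordered pairs at distance $s$. Summing over $s<B/Q$, the disagreements lie in an event of probability at most

$$\frac1{L^2}\cdot\frac L\ell\cdot\frac{B^2}{Q^2}\le B^2M^{-5/3}\le\frac\varepsilon M.$$

This event depends only on the comparator bits. Its probability is unchanged given a base attribute, and at most doubled given one bit.

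We now analyze the simpler concept. It can be written $D+\tau>0$, where $\tau=T^*/Q$ is a half-integer. Let $\mathcal C$ be either the empty condition or a condition fixing one comparator bit. Given $\mathcal C$, one of $X,Y$ is uniform, and the other takes no value with probability above $2/L$. Hence

$$1/L-2|s|/L^2\le P(D=s\mid\mathcal C)\le1/L.$$

Put $p_{\mathcal C}=P(D>0\mid\mathcal C)+\frac12P(D=0\mid\mathcal C)$. Summing the preceding bounds, and using $|T^*|\le B$, we get for each value of $\tau$

$$\big|P(D+\tau>0\mid\mathcal C)-p_{\mathcal C}-\tau/L\big|\le\tau^2/L^2\le\varepsilon/M.$$

For the empty condition, $p_{\mathcal C}=\frac12$. Given $x_j$, position $j$ is the highest differing position with probability $2^j/L$. In that case $x_j$ decides the comparison, and otherwise the comparison is symmetric. So $p_{\mathcal C}=\frac12+(2x_j-1)2^j/(2L)$. The same holds for $y_j$ with the opposite sign.

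Returning to the comparator concept, and writing $\pm$ for a bound on the error, we obtain

$$\begin{aligned}
P(+)&=\tfrac12+\mathbb E T^*/M\pm2\varepsilon/M,\\
P(+\mid A_i)&=\tfrac12+\mathbb E[T^*\mid A_i]/M\pm2\varepsilon/M,\\
P(+\mid x_j)&=\tfrac12+(2x_j-1)2^j/(2L)\pm4\varepsilon/M.
\end{aligned}$$

The last line uses $|\mathbb E T^*|\le\varepsilon$. All these probabilities lie in $[\frac16,\frac56]$, where $\lambda'\le8$. Further, $\lambda(\frac12+u)=2\operatorname{artanh}2u$, which is within $8|u|^3$ of $4u$ for $|u|\le\frac14$. Since $2B^3/M^2\le\varepsilon$,

$$\begin{aligned}
\tfrac M4\lambda(P(+))&=\mathbb E T^*\pm5\varepsilon,\\
\tfrac M4\lambda(P(+\mid A_i))&=\mathbb E[T^*\mid A_i]\pm5\varepsilon,\\
\tfrac M4\lambda(P(+\mid x_j))&=(x_j-\tfrac12)M\operatorname{artanh}(2^j/L)\pm8\varepsilon,
\end{aligned}$$

again with the opposite sign for $y_j$.

By Bayes' theorem, $\ln(f_+/f_-)$ equals $\lambda(P(+))$ plus the sum of $\lambda(P(+\mid A))-\lambda(P(+))$ over all attributes $A$. After scaling by $M/4$, the prior and the base attributes contribute $\hat T\pm5(2n-1)\varepsilon$. The comparator bits contribute $S'-T$, with an error of at most $8\varepsilon+6\varepsilon$ each. ∎

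## 5. Hereditary conditions for optimality

### 5.1. Necessary conditions

The following result holds for arbitrary nominal attributes with arbitrary marginal distributions.

**THEOREM 1** *Let a concept of $n$ attributes be true iff $U>0$, where $U=u_0+\sum_iu_i(A_i)$ is integer-valued and $|U|\le W$ for a positive integer $W$. Then it is a restriction of a learnable concept that has at most*

$$6\log W+9\log(n+\lceil\log W\rceil)+163$$

*additional attributes, all of them fair Boolean ones.*

**Proof:** Let $N=n+\lceil\log W\rceil$ and $J=2^{16}N$. By Dirichlet's approximation theorem, there are integers $q,m$ with $1\le q\le J$ and $|q\,\mathbb E U-m|\le1/J$. Note that $|m|\le JW$. Add one fair base attribute $z\in\{0,1\}$, and let

$$T=qU-\tfrac12-(2m-1)z.$$

Then $\mathbb E T=q\,\mathbb E U-m$. Equation 3 holds with $Q=1$, $B=6JW$, $\varepsilon=1/J$ and $k=\lceil\frac32\log(36J^3W^2)\rceil$. The number of added attributes is $2k+1\le6\log W+9\log J+19$, as claimed.

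It follows that $a\le169N$, and so $(14a+4)\varepsilon\le2370/2^{16}<\frac1{14}-\frac1{30}$. Since $\hat T=T$, Lemmas 2 and 3 show that $\frac L4\ln(f_+/f_-)$ always has the sign of $S$, and magnitude at least $\frac1{30}$. The comparator concept is therefore learnable. Setting all the added attributes to zero leaves $S=qU-\frac12$, which is positive iff $U>0$. ∎

**COROLLARY 1** *A concept is a restriction of a learnable concept iff it is linearly separable. Thus linear separability is the strongest hereditary condition that is necessary for learnability.*

**Proof:** Linear separability is hereditary, and it is necessary by Lemma 1. Conversely, a linearly separable concept on a finite domain has an integer score, so Theorem 1 applies. ∎

Exact probabilities are not essential here. In a uniform Boolean domain, $\ln(f_+/f_-)$ for the concept just constructed is a signed sum of $O(a)$ logarithms of probabilities, each at least $\frac1{12}$. Its magnitude is at least $1/(8L)$. By Hoeffding's inequality, $O(a^2L^2\log a)$ random examples suffice for zero error with high probability. This number is polynomial in $n$ and $W$.

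Theorem 1 is optimal up to a constant factor in the worst case. Let $a(n)$ be the least number such that every linearly separable concept of $n$ uniform Boolean attributes is a restriction of a learnable concept of at most $a(n)$ such attributes.

**THEOREM 2** $\;(\frac12-o(1))\,n\log n\le a(n)\le(3+o(1))\,n\log n$.

**Proof:** Every linearly separable concept of $n$ Boolean attributes has integer weights of magnitude at most $2^{(1/2+o(1))n\log n}$ (Muroga, 1971). The upper bound follows from Theorem 1.

For the lower bound, take a linearly separable concept $C$ of $n-2$ attributes for which every integer representation has a weight of magnitude at least $2^{(1/2-o(1))n\log n}$. Such concepts exist (Håstad, 1994, for powers of two; Alon & Vu, 1997, in general). Represent $C$ as $U(x)>0$, scaled so that $|U(x)|\ge2$ for all $x$. Using two more Boolean attributes $u$ and $z$, form the concept

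$$U(x)+z-U(0)\,u>0.$$

When $u=0$ this equals $C$, whatever the value of $z$. When $u=1$ and $x=0$ it equals $z$.

Suppose it is a restriction of a learnable concept of $a$ attributes, and consider the linear rule of Lemma 1. Both classes occur with both values of $z$, so the weight of $z$ is

$$\omega=\lambda(P(+\mid z=1))-\lambda(P(+\mid z=0)).$$

This weight is nonzero, because $z$ is relevant. The two probabilities are multiples of $2^{1-a}$, and $\lambda'\ge4$, so $|\omega|\ge2^{3-a}$.

In the linear rule, fix the added attributes as in the restriction, put $u=0$, and substitute $z=\frac12$. The result is a linear function of $x$ that represents $C$, and whose magnitude is everywhere at least $|\omega|/2$. Multiplying by $n2^a$ and rounding the coefficients preserves its signs. This gives integer weights for $C$ of magnitude at most $6a^2n2^a+1$, which forces $a\ge(\frac12-o(1))n\log n$. ∎

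### 5.2. Sufficient conditions

A hereditary sufficient condition can only admit concepts all of whose restrictions are learnable. There are very few of these.

**THEOREM 3** *In a uniform Boolean domain, a concept with at least eight relevant attributes has only learnable restrictions iff it is a conjunction or a disjunction of literals. This is false with seven in place of eight.*

**Proof:** Conjunctions and disjunctions are learnable (Domingos & Pazzani, 1997, Theorems 7 and 8), and their restrictions are constant or of the same form.

For the converse, irrelevant attributes can be dropped, since they multiply both discriminants by the same factor. Negating attributes or the class also preserves learnability. By Lemma 1, we may therefore assume that the concept is given by a linear inequality with positive weights.

Let $x$ be an attribute of least weight. Since it is relevant, some assignment $\alpha$ to the other attributes makes the class equal to $x$. If $\alpha$ is all true, then making any one attribute false falsifies the concept, which is therefore a conjunction. If $\alpha$ is all false, the concept is similarly a disjunction.

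Otherwise $\alpha$ contains both values, one of them at least four times. Passing to the *dual* concept if necessary (negating all attributes and the class), assume that this value is "true." Keep $x$, four attributes that are true in $\alpha$, and one attribute $z$ that is false in $\alpha$. Fix the rest according to $\alpha$.

In this six-attribute restriction, call a set of attributes *tolerated* if the example in which exactly those attributes are false is positive. Subsets of tolerated sets are tolerated. By construction $\{z\}$ is tolerated and $\{z,x\}$ is not. Since $x$ is lightest, $\{x\}$ is tolerated, and no pair containing $z$ is. We show that some restriction appears in Table 1. Attributes not mentioned are set to true.

- Suppose no pair is tolerated. Then the concept is one of the last five rows, according to the number of tolerated singletons.
- Suppose a pair $\{c,d\}$ is tolerated, and some $e\notin\{z,c,d\}$ either is not tolerated or forms a tolerated pair with $c$ or $d$. Then the restriction to $z,c,d,e$ is one of the first four rows, up to exchanging $c$ and $d$.
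- In the remaining case, take two attributes $e,g\notin\{z,c,d\}$. Each is tolerated alone, and neither forms a tolerated pair with $c$ or $d$. The pair $\{e,g\}$ is not tolerated either, since $\{c,d\}$ and $\{e,g\}$ have the same combined weight as the untolerated pairs $\{c,e\}$ and $\{d,g\}$. The restriction to $z,c,d,e,g$ is the fifth row.

In every row, the positive example in which only $z$ is false has $f_+/f_-<1$. The restriction is therefore not learnable.

*Table 1.* Equation 2 evaluated at the example in which only $z$ is false. For $z$ itself, $p_j=1$. Ratios are rounded.

| $a$ | Nonempty tolerated sets | $n_+$ | Other $p_j$ | $f_+/f_-$ |
|---|---|---|---|---|
| 4 | $z,c,d,cd$ | 5 | 3, 3, 5 | 0.91 |
| 4 | $z,c,d,e,cd,ce$ | 7 | 4, 5, 5 | 0.84 |
| 4 | $z,c,d,e,cd,ce,de$ | 8 | 5, 5, 5 | 0.66 |
| 4 | $z,c,d,e,cd,ce,de,cde$ | 9 | 5, 5, 5 | 0.31 |
| 5 | $z,c,d,e,g,cd$ | 7 | 5, 5, 6, 6 | 0.81 |
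| 6 | two singletons | 3 | 2, 3, 3, 3, 3 | 0.86 |
| 6 | three singletons | 4 | 3, 3, 4, 4, 4 | 0.76 |
| 6 | four singletons | 5 | 4, 4, 4, 5, 5 | 0.74 |
| 6 | five singletons | 6 | 5, 5, 5, 5, 6 | 0.74 |
| 6 | six singletons | 7 | 6, 6, 6, 6, 6 | 0.76 |

Finally, consider 4-of-7. Up to duality, its restrictions are constants, conjunctions, majorities of an odd number of attributes, 3-of-4, 4-of-5 and 4-of-6. For a majority of $n$ attributes of which $j$ are true, Equation 2 has the form $c^{2j-n}$ with $c>1$, so majorities are learnable.

For the last three concepts, the ratio increases with the number of true attributes. At the threshold it is approximately $1.52$, $(65/33)^4/15\approx1.003$, and $1.35$, respectively. One below the threshold it is approximately $0.22$, $0.15$, and $0.31$. Every restriction of 4-of-7 is thus learnable. ∎

Apart from concepts with at most seven relevant attributes, then, no hereditary condition narrows the gap between conjunctions and disjunctions on one side and linear separability on the other.

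## 6. Can optimality be verified efficiently?

A condition need not be hereditary to be useful, so one might still hope for an efficient test of some other kind. We consider a setting that seems favorable to this hope. There is no noise, the domain is uniform Boolean, and the concept is given explicitly as a linear inequality with integer coefficients in binary. Recall that PP is the class of problems decided by a majority of the paths of a nondeterministic polynomial-time machine. It contains NP and is closed under complement (Gill, 1977).

**THEOREM 4** *Deciding whether a concept given in this way is learnable is PP-hard under polynomial-time many-one reductions. It can be done in polynomial time with a #P oracle.*

**Proof:** A #P oracle supplies the counts in Equation 2. Given these, the existence of an example that violates Definition 1 is an NP question. This proves the second statement.

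For the first, we reduce from the following problem. Given nonnegative integers $b_1,\dots,b_m$ and $0\le K<2^m$, decide whether $Z\le K$, where $Z$ is the number of sign choices with $\sum_i\pm b_i=0$. To see that this is PP-hard, recall that counting subsets with a given sum $t$ is #P-complete under parsimonious reductions (see Faliszewski & Hemaspaandra, 2009, Section 2). Appending the number $|2t-\sum_ib_i|$ makes $Z$ exactly twice that count.

*The concept.* Let $\nu=2^m$ and $\beta=\sum_ib_i$. Let $Q$ be the least number of the form $2\cdot8^r$ with $Q\ge2^{14}\nu^3(1+\beta)^2$, and set

$$G=Q/2,\qquad H=\left\lfloor\sqrt{Q\nu/(14K+7)}\right\rfloor.$$

Then $H\ge1$ and $2H(1+\beta)\le G$. Code the base attributes as $\pm\frac12$, and let $T$ be their weighted sum. They are:

- one attribute $z$ of weight $G$;
- two *ladders*, each with weights $1,2,4,\dots,G/2$;
- three *heavy* attributes, with weights $G+H$, $G+H$ and $G+2H-1$;
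- $m$ *input* attributes, with weights $4Hb_1,\dots,4Hb_m$.

The total weight is odd, so $T$ is a half-integer. By symmetry $\mathbb E T^*=0$. Let $B$ be the least multiple of $Q$ allowed by Equation 3. Given $\varepsilon$, let $k$ be the least multiple of 3 with $B^2L^{-2/3}\le\varepsilon$. Starting from $\frac1{100}$, halve $\varepsilon$ until

$$(14a+4)\varepsilon<\frac1{56\nu}.\tag{6}$$

Since $k=O(\log B+\log(1/\varepsilon))$, this takes polynomially many steps. The reduction outputs the comparator concept, with denominators cleared.

*The effect of rounding.* We claim that

$$\hat T-T=-2\gamma z,\qquad\text{where }\gamma=\frac{H^2Z}{Q\nu}.\tag{7}$$

The rounding error $\eta(t)=t^*-t$ has period $Q$, and has mean zero on any $Q$ consecutive half-integers. The contribution of $z$ together with either ladder is uniform on $Q$ consecutive half-integers. Every attribute $A\ne z$ lies outside at least one ladder, so $\mathbb E[\eta(T)\mid A]=0$.² Hence $\hat T-T=\mathbb E[\eta(T)\mid z]=\Delta z$, where, with $T_0=T-Gz$,

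$$\Delta=\mathbb E\big[\eta(T_0+G/2)-\eta(T_0-G/2)\big].$$

The difference inside the expectation is $G$ if $T_0$ is within $G/2$ of a multiple of $Q$, and $-G$ otherwise. So $\Delta=G\,\mathbb E\varphi(T_0)$, where $\varphi(u)=\operatorname{sgn}\cos(\pi u/G)$. Note that $\varphi(u+G)=-\varphi(u)$.

Let $V$ be the contribution of one ladder, and let $s$ be an attribute of weight $G+H$. Let $I$ be uniform on the $H$ points $-\frac{H-1}2,\dots,\frac{H-1}2$. Then, for every $u$,

$$\mathbb E\,\varphi\big(u+V+(G+H)s\big)=-\frac HG\,\mathbb E\,\varphi(u+I).\tag{8}$$

Indeed, for $s=\frac12$ the offset from $u$ runs through $\frac{H+1}2,\dots,G+\frac{H-1}2$. For $s=-\frac12$, after we add $G$ and change sign, it runs through $-\frac{H-1}2,\dots,G-\frac{H+1}2$. The common terms cancel. Each range leaves $H$ terms with sum $-H\,\mathbb E\varphi(u+I)$, and dividing by $2G$ gives Equation 8.

Apply Equation 8 to both ladders. Then $\mathbb E\varphi(T_0)$ is $(H/G)^2$ times the expectation of

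$$\tfrac12\Big[\varphi\big(u+\tfrac G2+H-\tfrac12\big)+\varphi\big(u-\tfrac G2-H+\tfrac12\big)\Big],\qquad u=I+I'+2H\sum_i\pm b_i,$$

where $I'$ is an independent copy of $I$ and the signs are uniform. Here $u$ is an integer with $|u|+H\le G$. The displayed average therefore equals

$$\tfrac12\big[\operatorname{sgn}(u-H+\tfrac12)-\operatorname{sgn}(u+H-\tfrac12)\big],$$

which is $-1$ if $|u|\le H-1$ and $0$ otherwise. Since $|I+I'|\le H-1$, the first case occurs exactly when $\sum_i\pm b_i=0$. Thus $\Delta=-H^2Z/(G\nu)$, proving Equation 7.

*The case $Z\le K$.* We have

$$\gamma\le\frac K{14K+7}\le\frac1{14}-\frac1{28\nu}.$$

By Lemma 3 and Equation 7, $\frac{QL}4\ln(f_+/f_-)$ is within $\gamma+14a\varepsilon$ of $S'$. By Equation 6, this distance is less than $\frac1{14}-4\varepsilon$. Lemma 2 now shows that the concept is learnable.

*The case $Z>K$.* Using $\lfloor\sqrt y\rfloor^2\ge y-2\sqrt y$, we have

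$$\gamma\ge\frac{K+1}{14K+7}-2\sqrt{\nu/Q}\ge\frac1{14}+\frac1{56\nu}.$$

We exhibit a misclassified example. Set $z=\frac12$, and set all heavy and input attributes to $-\frac12$. The two ladders together can contribute any integer of magnitude less than $G$. Let them contribute $2H(1+\beta)-G-1$, which makes $T=-Q-\frac12$.

Let $h=2k/3-r$, which lies in $[0,k)$ because $L\ge Q^3$. Take $X=2^h$ and $Y=2^h-1$. In the notation of Lemma 2, $D=1$ and $\rho=\frac47$, so Equation 5 applies with $\sigma=\frac1{14}$. The example is therefore positive. But

$$\frac{QL}4\ln\frac{f_+}{f_-}\le\frac1{14}+4\varepsilon-\gamma+14a\varepsilon<0,$$

so the concept is not learnable. ∎

**COROLLARY 2** *Unless P = PP, no necessary and sufficient condition for learnability can be checked in polynomial time. Unless NP = coNP, neither learnability nor its failure always has a certificate that can be checked in polynomial time. The same is true if the classifier may add a constant of its choice to one discriminant.*

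**Proof:** The first two statements follow from Theorem 4, since PP contains both NP and coNP.

For the third, complementing all attributes in the concepts of Theorem 4 reverses the class and exchanges $f_+$ with $f_-$. If a threshold $c$ on $f_+-f_-$ classifies all examples correctly, then so does $-c$, and hence so does $0$. The same argument applies to $\ln(f_+/f_-)$. The constant therefore makes no difference on these concepts. ∎

Large weights are essential to Theorem 4. The usual knapsack recursion computes the counts in time polynomial in $a$ and the largest weight. A second recursion finds the extreme values of $f_+/f_-$, with zeros replaced as in Lemma 1, for each value of the weighted sum. Learnability is thus easy to decide when the weights are small. This is why the reduction needs a construction whose size is logarithmic in the weights.

## 7. Conclusions and future work

This article asked how much the restrictions of a concept reveal about the Bayesian classifier's optimality for it. We showed that they impose no obstruction beyond linear inseparability, and determined to within a constant factor how many attributes are needed to repair any other failure. We also showed that conjunctions and disjunctions are, with finitely many exceptions, the only concepts learned together with all their restrictions. Finally, we showed that deciding optimality in the region between these two conditions is as hard as exact counting.

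Several questions remain. The bounds in Theorem 2 differ by a factor of six. Our results concern two classes, and the analogous questions for more classes, or for classifiers that join attributes, are open. The examples misclassified in Theorem 4 are rare, so that theorem does not rule out efficiently verifiable conditions for *near*-optimality. In view of the present results, these appear to be the more promising goal.

## Notes

1. This is global optimality under zero-one loss for a noise-free concept, when ties are broken at random. Constant concepts count as learnable.
2. Removing the bias of rounding by adding uniform noise is the principle of dithered quantization (Schuchman, 1964). Here every attribute but one is dithered.
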